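# A Short Proof of Geometric Convergence for Sketched Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Gu and Banerjee (2019) concerns norm-constrained least squares under restricted eigenvalue and boundedness conditions. It says that projected gradient descent on a single sub-Gaussian sketch converges geometrically to the statistical error, once the sketching dimension is of the order of a squared Gaussian width. We give a short proof whose only imported concentration result is the scalar Bernstein inequality. It needs no matrix deviation inequality, no spectral norm bound for the sketch, and no majorizing measure theorem. We obtain the original error term and rate, and allow larger learning rates. The printed statement needs two corrections, which we justify by counterexamples: the sketching dimension needs a constant depending on the sub-Gaussian parameter, and the learning rate has an extra factor $n$.

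## 1 Introduction

We study the estimation of a structured parameter $\theta^*\in\mathbb R^p$ in the linear model

$$y=X\theta^*+w, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is the design and $w\in\mathbb R^n$ is the noise. The structure is encoded by a norm $R$, such as the $L_1$ or nuclear norm, through the constraint set $\mathcal K=\{\theta:R(\theta)\le R(\theta^*)\}$. For large $n$, one can compress the data once with a random matrix $S\in\mathbb R^{m\times n}$ and then run sketched projected gradient descent (S-PGD):

$$\theta_0=0,\qquad \theta_{t+1}=P_{\mathcal K}\Big(\theta_t+\frac{\eta}{n}X^TS^TS(y-X\theta_t)\Big). \tag{2}$$

Theorem 1 of [Gu and Banerjee, 2019] bounds $\|\theta_t-\theta^*\|$ by a geometrically decaying term plus a statistical error. It assumes that $S$ is sub-Gaussian, that $X$ satisfies restricted eigenvalue and boundedness conditions, and that $m$ is large compared with a squared Gaussian width. The difficulty is to control $S$ uniformly over an arbitrary cone. The known routes do this with a matrix deviation inequality, which in turn rests on Talagrand's comparison theorem.

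Our main contribution is a proof that uses neither result. It has three steps.

1. One Cauchy–Schwarz inequality reduces convergence to a single bound on the bilinear form $a^T(S^TS-I_n)b$.
2. A deterministic inequality bounds any function on a finite set by the Gaussian width of the set and an average of its increments. The proof compares two sequences of nearest-point projections.
3. If $M$ is the supremum of the bilinear form, then the form divided by $\sqrt{1+M}$ has sub-Gaussian increments, so the second step applies to it directly.

As a by-product, the proof covers every learning rate up to $1/L_n$, where $L_n$ is the boundedness constant. At that learning rate, the factor $m/(\sqrt m+\sqrt n)^2$ in the original convergence rate disappears.

We prove the theorem with two corrections to its printed form. The sketching dimension carries a factor $c_0\sigma^4$, where $\sigma$ is the sub-Gaussian parameter, and the printed learning rate is divided by $n$. We do not treat the results of that paper on S-SVRG or general loss functions.

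Section 2 collects background and earlier work. Section 3 states the theorem and Section 4 proves it. Section 5 explains the two corrections, and Section 6 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, and $B_d$ and $\mathbb S^{d-1}$ for the unit ball and sphere of $\mathbb R^d$. We put $\Delta=S^TS-I_n$ and use the convention $0/0=0$. The objects $X$, $\theta^*$ and $w$ are fixed. If they are random and independent of $S$, condition on them.

## 2 Background and Related Work

### 2.1 Projected Gradient Descent (PGD)

The map $P_{\mathcal K}$ is the Euclidean projection onto the closed convex set $\mathcal K$. We use only its optimality condition, which gives

$$\|P_{\mathcal K}(z)-\theta\|^2\le\langle P_{\mathcal K}(z)-\theta,\;z-\theta\rangle\qquad\text{for all }z\in\mathbb R^p,\ \theta\in\mathcal K. \tag{3}$$

### 2.2 Sub-Gaussian Sketch (SGS)

We call $S$ a $\sigma$-sub-Gaussian sketch if its rows $s_i$ are i.i.d., $\mathbb E S^TS=I_n$, and

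$$\mathbb P(|\langle s_i,z\rangle|\ge x)\le 2e^{-mx^2/(2\sigma^2)}\qquad\text{for all }z\in\mathbb S^{n-1},\ x\ge0. \tag{4}$$

The definition in [Gu and Banerjee, 2019] has $n$ in place of $m$ in the exponent and takes $m<n$, so it implies (4). Integrating (4) gives $1=m\,\mathbb E\langle s_i,z\rangle^2\le4\sigma^2$.

We use Bernstein's inequality in the following form [Vershynin, 2012, Section 5.2.4]. There is an absolute constant $c'>0$ such that i.i.d. real variables $Y_i$ with tails $\mathbb P(|Y_i|\ge x)\le4e^{-x/\beta}$ satisfy

$$\mathbb P\Big(\Big|\frac1m\sum_{i=1}^mY_i-\mathbb EY_1\Big|\ge x\Big)\le2\exp\big(-c'm\min\{x^2/\beta^2,\,x/\beta\}\big).$$

For fixed $a,b\in B_n$, the variables $Y_i=m\langle s_i,a\rangle\langle s_i,b\rangle$ qualify with $\beta=2\sigma^2$. Since $\sigma^2\ge1/4$, there is an absolute constant $c_2>0$ with

$$\mathbb P(|a^T\Delta b|\ge x)\le2\exp\big(-c_2m\min\{x^2,x\}/\sigma^4\big)\qquad\text{for all }x\ge0. \tag{5}$$

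### 2.3 Gaussian Width

The Gaussian width of a nonempty bounded set $T\subset\mathbb R^d$ is $\omega(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g\sim\mathcal N(0,I_d)$. It increases with $T$, and $\omega(T\times T)=2\omega(T)$.

### 2.4 Related Work

On the optimization side, [Oymak *et al.*, 2018] analyzed PGD by restricting the iteration matrix to the error cone, and Lemma 2 below keeps that viewpoint. The conference paper [Gu and Banerjee, 2019] prints no proof of its theorem. The closest complete proof we know is in [Tang *et al.*, 2017], for Gaussian sketches. It combines three projection lemmas of Oymak *et al.* with polarization and separate estimates of a lower singular value, an upper singular value and the noise term. Its bound for a step of order $1/L_n$ gives a contraction only when $m$ also exceeds the squared width times the squared condition number.

For sub-Gaussian sketches, such estimates come from uniform deviation bounds [Klartag and Mendelson, 2005; Mendelson *et al.*, 2007; Dirksen, 2015], as in [Pilanci and Wainwright, 2015]. The simplest derivation we know is that of [Liaw *et al.*, 2016], refined and applied to sketching in [Jeong *et al.*, 2020]. It shows in several stages that $\|Sx\|-\|x\|$ has sub-Gaussian increments, and then cites a tail version of the comparison theorem of [Talagrand, 1987]. Inner products must afterwards be recovered from norms.

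The statement of our Lemma 4 is known from this literature. Its proof borrows the split into small and large deviations from [Schechtman, 2006; Liaw *et al.*, 2016], and the final quadratic inequality from [Rudelson, 1999]. We have not seen the normalization by $\sqrt{1+M}$ inside the process elsewhere.

On the probabilistic side, Talagrand's theorem has several recent proofs. Those of [Liu, 2025; van Handel, 2025] use tensorization and the Dudley–Fernique theorem. That of [Zadik, 2026] uses Bayesian estimation and a rate-distortion integral. Closest to Lemma 3 is [Khribch and Chérief-Abdellatif, 2026], which uses posterior means, mutual information and optimal transport. That paper also reports a note of Zhivotovskiy based on projection integrals and testing. We have not seen the note, and it may overlap with Lemma 3.

Lemma 3 builds on three earlier ideas:

- Its first step is a dyadic version of the identities in [Pathak and Zhivotovskiy, 2026; Zadik, 2026], which express the width as an integrated projection error.
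- Paying for each increment with an information cost comes from [Asadi *et al.*, 2018; Khribch and Chérief-Abdellatif, 2026].
- Its deterministic form follows [Garsia *et al.*, 1970; Bednorz, 2006].

Our simplification is to compare two explicit chains by a Gaussian shift. This removes priors, posteriors, covering numbers and information identities, and gives the tail bound by Markov's inequality.

## 3 Constrained Least Squares

Let $\mathcal C$ be the closed cone generated by $\mathcal K-\theta^*$. If $\theta^*=0$, every iterate equals $\theta^*$, so we take $\theta^*\ne0$. The two assumptions are those of [Gu and Banerjee, 2019].

**Assumption 1** *(Restricted Eigenvalue, RE) For some $\kappa_n>0$, every $v\in\mathcal C$ satisfies $\|Xv\|^2\ge n\kappa_n\|v\|^2$.*

**Assumption 2** *(Boundedness, BD) For some $L_n>0$, every $v\in\mathcal K-\mathcal K$ satisfies $\|Xv\|^2\le nL_n\|v\|^2$.*

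Since $\mathcal K$ contains a neighborhood of the origin, BD extends by scaling to all $v\in\mathbb R^p$. In particular $\kappa_n\le L_n$. The noise enters through

$$\xi(\mathcal C)=\sup_{v\in\mathcal C\cap B_p}\frac{\langle Xv,w\rangle}{\|w\|}.$$

### 3.1 Convergence of S-PGD

**Theorem 1** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that (1), RE and BD hold, that $S$ is a $\sigma$-sub-Gaussian sketch, that $0<\delta<1$, and that*

$$m\ge c_0\sigma^4\,\frac{\omega^2(X\mathcal C\cap\mathbb S^{n-1})}{\delta^2}. \tag{6}$$

*Then, with probability at least $1-2\exp(-c_1m\delta^2/\sigma^4)$, for all $0<\eta\le1/L_n$ and all $t\ge0$ the iterates (2) satisfy*

$$\|\theta_t-\theta^*\|\le\big(1-\eta(1-\delta)\kappa_n\big)^t\|\theta^*\|+\frac{1}{\sqrt n(1-\delta)\kappa_n}\Big(\sqrt{L_n}\,\delta+\frac{\xi(\mathcal C)}{\sqrt n}\Big)\|w\|. \tag{7}$$

The choice $\eta=m/\big(L_n(\sqrt m+\sqrt n)^2\big)$ is admissible and gives the contraction factor

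$$1-\frac{m(1-\delta)\kappa_n}{(\sqrt m+\sqrt n)^2L_n}.$$

Applied at step $t+1$, (7) then implies inequality (10) of [Gu and Banerjee, 2019], with the same error term and with $2$ in place of $7$ in the failure probability. The choice $\eta=1/L_n$ gives the better factor $1-(1-\delta)\kappa_n/L_n$.

**Example (Lasso):** Let $R=\|\cdot\|_1$, let $\theta^*$ be $s$-sparse, and assume RE and BD. Every $v\in\mathcal C$ has $\|v\|_1\le2\sqrt s\|v\|$, and the columns of $X$ have norm at most $\sqrt{nL_n}$. The standard estimate is then

$$\omega(X\mathcal C\cap\mathbb S^{n-1})\le2\sqrt{s/(n\kappa_n)}\;\mathbb E\|X^Tg\|_\infty\le\sqrt{8(L_n/\kappa_n)\,s\log(2p)}.$$

So $m\ge8c_0\sigma^4(L_n/\kappa_n)s\log(2p)/\delta^2$ suffices for (6).

## 4 Proof of Theorem 1

### 4.1 Contraction

**Lemma 2** *Suppose that (1), RE and BD hold, that $0<\delta<1$, and that*

$$|a^T\Delta b|\le\delta\|a\|\|b\|\qquad\text{for all }a\in X\mathcal C,\ b\in X\mathcal C\cup\{w\}. \tag{8}$$

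*Then (7) holds for all $0<\eta\le1/L_n$ and $t\ge0$.*

*Proof.* Put $\gamma=\eta/n$ and $\rho=1-\eta(1-\delta)\kappa_n\in(0,1)$. The matrix $N=I_p-\gamma X^TX$ is positive semidefinite by BD. The errors $h=\theta_t-\theta^*$ and $h'=\theta_{t+1}-\theta^*$ lie in $\mathcal C$. By (3) and (8),

$$\begin{aligned}\|h'\|^2&\le\langle h',h\rangle+\gamma(Xh')^T(I_n+\Delta)(w-Xh)\\&\le\big[h'^TNh+\gamma\delta\|Xh'\|\|Xh\|\big]+\gamma\big[\langle Xh',w\rangle+\delta\|Xh'\|\|w\|\big].\end{aligned}$$

The first bracket equals $\langle J(h'),J(h)\rangle$, where $J(v)=(N^{1/2}v,\ \sqrt{\gamma\delta}\,\|Xv\|)\in\mathbb R^{p+1}$. For $v\in\mathcal C$, RE gives

$$\|J(v)\|^2=\|v\|^2-\gamma(1-\delta)\|Xv\|^2\le\rho\|v\|^2.$$

By Cauchy–Schwarz, the first bracket is therefore at most $\rho\|h'\|\|h\|$. The second is at most $\|h'\|\big(\xi(\mathcal C)+\delta\sqrt{nL_n}\big)\|w\|$. Hence

$$\|h'\|\le\rho\|h\|+\gamma\big(\xi(\mathcal C)+\delta\sqrt{nL_n}\big)\|w\|.$$

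Iterating, and using $\gamma/(1-\rho)=1/(n(1-\delta)\kappa_n)$, gives (7). ∎

### 4.2 From Increments to Gaussian Width

For a real function $f$ on a subset of $\mathbb R^d$, write $q_f(v,v')=|f(v)-f(v')|^2/\|v-v'\|^2$.

**Lemma 3** *Let $r>0$ and let $T$ be finite with $0\in T\subset2B_d$. There is a probability measure $\nu$ on $T\times T$, depending only on $T$ and $r$, such that every $f:T\to\mathbb R$ with $f(0)=0$ satisfies*

$$\max_{u\in T}|f(u)|\le14\big(\omega(T)+r\big)+\frac1r\log\int e^{q_f}\,d\nu.$$

*Proof.* Let $\pi(x)$ be the point of $T$ nearest to $x$, with ties broken in a fixed order. Let $\lambda_k=2^kr$, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Fix $u\in T$ and define two chains by $U_0=V_0=0$ and

$$U_k=\pi(u+g_k/\lambda_k),\qquad V_k=\pi(V_{k-1}+g_k/\lambda_k).$$

The first chain approaches $u$, while the second does not depend on $u$. Set

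$$\nu=\sum_{k\ge1}2^{-k}\,\mathrm{Law}(V_{k-1},V_k),\qquad e_k=\mathbb E\|U_k-u\|^2.$$

*The width bounds the errors.* Let

$$\phi_k=\mathbb E\max_{v\in T}\Big(\langle g,v\rangle-\frac{\lambda_k}{2}\|v-u\|^2\Big).$$

Then $0\le\phi_k\le\omega(T)$, where the lower bound comes from $v=u$. For $k\ge1$ and $g=g_k$, expanding the square shows that $U_k$ attains this maximum. Using the same point in $\phi_{k-1}$ gives $\phi_{k-1}\ge\phi_k+\lambda_ke_k/4$. We telescope and use $e_0\le4$ to get

$$A:=\sum_{k\ge0}\lambda_ke_k\le4\big(\omega(T)+r\big). \tag{9}$$

In particular $e_k\to0$, so $\mathbb Ef(U_k)\to f(u)$ because $T$ is finite.

*The chains differ by a shift.* Put $\mu_j=\lambda_j(u-U_{j-1})$, which is determined by $g_1,\dots,g_{j-1}$. Then

$$U_j=\pi\big(U_{j-1}+(g_j+\mu_j)/\lambda_j\big).$$

This is the recursion for $V_j$ with $g_j$ shifted by $\mu_j$. For fixed $\mu$ and bounded $F$, a change of variables gives $\mathbb E[e^{-\langle\mu,g\rangle-\|\mu\|^2/2}F(g+\mu)]=\mathbb EF(g)$. Applying this conditionally to $g_k,g_{k-1},\dots,g_1$ in turn yields

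$$\mathbb E\,e^{q_f(V_{k-1},V_k)}=\mathbb E\exp\Big(q_f(U_{k-1},U_k)-\sum_{j=1}^k\big(\langle\mu_j,g_j\rangle+\tfrac12\|\mu_j\|^2\big)\Big).$$

Since $\mathbb E\langle\mu_j,g_j\rangle=0$ and $\mathbb E\|\mu_j\|^2=\lambda_j^2e_{j-1}$, Jensen's inequality gives

$$\mathbb E\,q_f(U_{k-1},U_k)\le\frac12\sum_{j=1}^k\lambda_j^2e_{j-1}+\log\mathbb E\,e^{q_f(V_{k-1},V_k)}. \tag{10}$$

*Summing the increments.* We have $|f(v)-f(v')|\le\lambda_k\|v-v'\|^2/4+q_f(v,v')/\lambda_k$ and $\mathbb E\|U_k-U_{k-1}\|^2\le2(e_k+e_{k-1})$. With (10), these give

$$\begin{aligned}|f(u)|&\le\sum_{k\ge1}\mathbb E|f(U_k)-f(U_{k-1})|\\&\le\sum_{k\ge1}\frac{\lambda_k}{2}(e_k+e_{k-1})+\sum_{k\ge1}\frac1{2\lambda_k}\sum_{j=1}^k\lambda_j^2e_{j-1}+\frac1r\sum_{k\ge1}2^{-k}\log\mathbb E\,e^{q_f(V_{k-1},V_k)}.\end{aligned}$$

The first term is at most $3A/2$. The second equals $\sum_{j\ge1}\lambda_je_{j-1}=2A$, because $\sum_{k\ge j}1/\lambda_k=2/\lambda_j$. The third is at most $r^{-1}\log\int e^{q_f}d\nu$, by concavity of the logarithm. Now apply (9). ∎

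### 4.3 The Sketch Preserves Inner Products

**Lemma 4** *There is an absolute constant $C$ with the following property. Let $S$ be a $\sigma$-sub-Gaussian sketch, $0\in T\subset B_n$ and $r>0$. With probability at least $1-2e^{-r^2}$,*

$$M:=\sup_{a,b\in T}|a^T\Delta b|\le\varepsilon+\varepsilon^2,\qquad\text{where }\varepsilon=\frac{C\sigma^2(\omega(T)+r)}{\sqrt m}.$$

*Proof.* It suffices to treat finite $T$, since we can then pass to increasing finite subsets that contain $0$ and have dense union.

For fixed $z\in B_n$ and $b\in T$, let $\zeta=|z^T\Delta b|/\sqrt{1+M}$. Since $\|Sb\|^2\le1+M$, we have two bounds:

$$\zeta\le|z^T\Delta b|,\qquad\zeta\le\frac{\|Sz\|\|Sb\|+1}{\sqrt{1+M}}\le\|Sz\|+1\le2+|z^T\Delta z|^{1/2}.$$

For $x\le4$, apply (5) to the first bound. For $x>4$, the second bound shows that $\zeta\ge x$ forces $|z^T\Delta z|\ge x^2/4$, and we apply (5) to this event. In both cases

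$$\mathbb P(\zeta\ge x)\le2e^{-3x^2/\tau^2},\qquad\text{where }\tau^2=\frac{12\sigma^4}{c_2m}.$$

Integrating gives $\mathbb E\,e^{\zeta^2/\tau^2}\le1+\int_0^\infty2e^{-2x}dx=2$.

On $T\times T\subset2B_{2n}$, define the random function

$$f(a,b)=\frac{a^T\Delta b}{2\tau\sqrt{1+M}}.$$

Fix two points $(a,b)$ and $(a',b')$. Since $a^T\Delta b-a'^T\Delta b'=(a-a')^T\Delta b+(b-b')^T\Delta a'$, we have

$$|f(a,b)-f(a',b')|\le\frac{\|a-a'\|\zeta_1+\|b-b'\|\zeta_2}{2\tau},$$

where $\zeta_1,\zeta_2$ are variables of the type just considered. By Cauchy–Schwarz, $q_f\le(\zeta_1^2+\zeta_2^2)/(4\tau^2)$ at this pair of points. By convexity of the exponential, $\mathbb E\,e^{q_f}\le2$.

The measure $\nu$ that Lemma 3 gives for $T\times T$ is not random. Thus $\mathbb E\int e^{q_f}d\nu\le2$, and Markov's inequality gives $\int e^{q_f}d\nu\le e^{r^2}$ with probability at least $1-2e^{-r^2}$. On this event, Lemma 3 yields

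$$\frac{M}{\sqrt{1+M}}\le2\tau\big(28\,\omega(T)+15r\big)\le\varepsilon,$$

with $C=56\sqrt{12/c_2}$. Finally, $M^2\le\varepsilon^2(1+M)$ implies $M\le\varepsilon+\varepsilon^2$. ∎

### 4.4 Completing the Proof

Take $c_0=(4C)^2$, $c_1=(16C)^{-2}$ and $r^2=c_1m\delta^2/\sigma^4$. We may assume $r\ge2/3$, since otherwise $2e^{-r^2}>1$ and there is nothing to prove.

Let $T_0=X\mathcal C\cap\mathbb S^{n-1}$, which is nonempty by RE. Let $z=w/\|w\|$ and $T=T_0\cup\{0,z\}$. For any fixed $a_0\in T_0$,

$$\sup_{a\in T}\langle g,a\rangle\le\sup_{a\in T_0}\langle g,a\rangle+|\langle g,a_0\rangle|+|\langle g,z\rangle|,$$

so $\omega(T)\le\omega(T_0)+2\le\omega(T_0)+3r$. By (6), the quantity in Lemma 4 satisfies

$$\varepsilon\le C\delta\big(c_0^{-1/2}+4c_1^{1/2}\big)=\delta/2.$$

Hence $M\le\delta$ with probability at least $1-2e^{-r^2}$. By homogeneity this gives (8), and Lemma 2 gives (7). ∎

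## 5 Comparison with the Printed Statement

The statement in [Gu and Banerjee, 2019] prints $\mathbb S^{m-1}$ and $B_n$ where the dimensions require $\mathbb S^{n-1}$ and $B_p$. Two further differences are substantive. Both examples below satisfy that paper's definition of a sub-Gaussian sketch, with $\sigma$ fixed as $m$ grows. They play no part in the proof.

**Example (Sketching Dimension):** The printed condition is $m>\omega^2/\delta^2$, where $\omega=\omega(X\mathcal C\cap\mathbb S^{n-1})$. The introduction and examples of that paper do include a constant, and one is necessary.

Fix an integer $k\ge5$. Take $m=kp$, $n=2m$, $\delta=1/2$, $R=\|\cdot\|$, $w=0$ and any unit vector $\theta^*$. Let $X$ be $\sqrt n$ times the first $p$ columns of $I_n$, so that $\kappa_n=L_n=1$. Let each row of $S$ be drawn from $\mathcal N(0,\frac{2k}{m}I_n)$ with probability $1/(2k)$, and be zero otherwise. Then $\sigma^2=4k$ is valid, and $\omega^2\le p$ gives

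$$m\ge\frac{\sigma^2}{16}\cdot\frac{\omega^2}{\delta^2},\qquad m>\frac{\omega^2}{\delta^2}.$$

The expected number of nonzero rows is $p/2$, so with probability at least $1/2$ there are fewer than $p$ of them. In that case the row space of $SX$ almost surely misses $\theta^*$. All iterates lie in this row space, whatever the learning rate, because $P_{\mathcal K}$ only rescales. The error thus stays away from zero, while the claimed bound tends to zero with $t$. The claimed failure probability is below $1/2$ for large $p$, a contradiction.

A factor of order at least $\sigma^2$ is therefore needed in (6). We do not claim that $\sigma^4$ is optimal; see [Jeong *et al.*, 2020] for sharper dependence on $\sigma$.

**Example (Learning Rate):** The printed learning rate is $\eta=cmn/\big(L_n(\sqrt m+\sqrt n)^2\big)$, with $c$ unspecified. Theorem 1 gives the printed bound for every $c$ between $1/n$ and $(\sqrt m+\sqrt n)^2/(mn)$. No absolute constant $c>0$ works.

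Take $p=1$, $X=(1,\dots,1)^T$, $R=|\cdot|$, $\theta^*=1$, $w=-X/10$, $\delta=1/2$ and $n=2m$. Let $S$ have independent $\mathcal N(0,1/m)$ entries. Here $\omega=0$ and $\kappa_n=L_n=1$, and the claimed bound is at most $1.3$. The update is

$$\theta\mapsto P_{[-1,1]}\big(\theta+\eta\alpha(0.9-\theta)\big),\qquad\alpha=\|SX\|^2/n.$$

For fixed $c$ and $m\to\infty$, we have $\eta\alpha\ge20$ with probability tending to one. The iterates then alternate between $1$ and $-1$, so the error equals $2$ at every second step.

## 6 Conclusion

Under RE, BD and the width condition (6), geometric convergence of S-PGD with a sub-Gaussian sketch follows from three short lemmas and the scalar Bernstein inequality. The proof controls the sketch only on the transformed error cone and the noise direction, which is why the learning rate need not shrink with $m/n$. It would be interesting to see whether the same approach simplifies the analysis of S-SVRG and of general loss functions.

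## References

[Asadi *et al.*, 2018] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

[Bednorz, 2006] W. Bednorz. A theorem on majorizing measures. *Annals of Probability*, 34(5):1771–1781, 2006.

[Dirksen, 2015] S. Dirksen. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20(53), 2015.

[Garsia *et al.*, 1970] A. M. Garsia, E. Rodemich, and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal*, 20:565–578, 1970.

[Gu and Banerjee, 2019] Q. Gu and A. Banerjee. Sketched iterative algorithms for structured generalized linear models. In *IJCAI*, pages 2392–2398, 2019.

[Jeong *et al.*, 2020] H. Jeong, X. Li, Y. Plan, and Ö. Yılmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. *arXiv:2001.10631*, 2020.

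[Khribch and Chérief-Abdellatif, 2026] E. M. Khribch and B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. *arXiv:2612.31552*, 2026.

[Klartag and Mendelson, 2005] B. Klartag and S. Mendelson. Empirical processes and random projections. *Journal of Functional Analysis*, 225:229–245, 2005.

[Liaw *et al.*, 2016] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *arXiv:1603.00897*, 2016.

[Liu, 2025] J. Liu. Simple and sharp generalization bounds via lifting. *arXiv:2508.18682*, 2025.

[Mendelson *et al.*, 2007] S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geometric and Functional Analysis*, 17:1248–1282, 2007.

[Oymak *et al.*, 2018] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory*, 64:4129–4158, 2018.

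[Pathak and Zhivotovskiy, 2026] R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. *arXiv:2603.02714*, 2026.

[Pilanci and Wainwright, 2015] M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61:5096–5115, 2015.

[Rudelson, 1999] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164:60–72, 1999.

[Schechtman, 2006] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200:125–135, 2006.

[Talagrand, 1987] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

[Tang *et al.*, 2017] J. Tang, M. Golbabaee, and M. Davies. Exploiting the structure via sketched gradient algorithms. *arXiv:1705.05348*, 2017.

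[van Handel, 2025] R. van Handel. On the subgaussian comparison theorem. *arXiv:2512.18588*, 2025.

[Vershynin, 2012] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pages 210–268. Cambridge University Press, 2012.

[Zadik, 2026] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. *arXiv:2605.30321*, 2026.
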